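# On the Minimal Variance of Sums with Empirical Marginals

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $P_1,\dots,P_n$, $n\ge3$, have bounded densities on convex bodies in $R^d$, and draw $N$ independent observations from each. We determine how small the variance of the sum can be made by rearranging the $n$ samples. We assume that some coupling of the $P_i$ with constant sum dominates a multiple of the uniform distribution on the constraint set, and that the supports satisfy a necessary inclusion strictly. Then the minimal variance is, in probability, of exact order $N^{-2(n-1)/d}$, without a logarithmic factor. The minimum over all couplings of the empirical measures has the same order.

## 1. Introduction

Gaffke and Rüschendorf [6] asked for the smallest variance of $X_1+\dots+X_n$ when the distribution $P_i$ of each $X_i$ is prescribed. They characterized by duality the case in which the sum can be made constant, and showed that it occurs for uniform marginals. Such marginals are now called *jointly mixable*, and several large classes are known (cf. [13], [16], [17]).

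In applications each $P_i$ is represented by $N$ points. The problem is then to permute the entries within the columns of an $N\times n$ matrix so that the row sums are as nearly equal as possible (cf. [4], [12], [15]). It is NP-hard already for $n=3$ (cf. Haus [8]). We ask how much of the mixability of the $P_i$ survives when the columns are independent samples.

Transporting each sample to its distribution bounds the minimal variance by squared Wasserstein distances. For the uniform distribution on a cube this gives the orders $1/N$, $(\log N)/N$ and $N^{-2/d}$ for $d=1$, $d=2$ and $d\ge3$ (cf. [1]). We know of no better published bound for the minimal variance. We prove that, for $n\ge3$ and under the conditions (A) and (B) below, its true order is $N^{-2(n-1)/d}$. For three uniform samples on an interval it is thus $N^{-4}$.

Two results from combinatorics are closest to ours. Frankston, Kahn, Narayanan and Park [5] found the order of the optimal $n$-dimensional assignment when the $N^n$ costs are independent. Their proof uses this independence, whereas our costs are functions of only $nN$ variables. Müyesser and Pokrovskiy [10] treat dependent constraints. They match three random subsets of a finite group $G$ exactly, provided the density is at least $|G|^{-10^{-100}}$. On a circle this corresponds to a grid only slightly finer than $1/N$.

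In section two we state the theorem, prove the lower bound and give examples. In section three we arrange most of the sample and extract a reserve of nearly independent rows. In section four we repeatedly halve the number of points not yet arranged. This is an absorption argument in the sense of [14], with one additional device. We withhold a random set of points and arrange the rest anew for each choice of this set. The freedom in this choice permits absorption with almost no loss of precision.

## 2. The Order of the Minimal Variance

Let $n\ge3$ and $d\ge1$. Let $P_i$ have a bounded density $p_i$, and let its support $K_i\subset R^d$ be a convex body. We may assume that each $P_i$ has mean $0$, so that $0\in\operatorname{int}K_i$. Let $Q$ be the uniform distribution on
$$H:=\{x\in K_1\times\dots\times K_n\mid x_1+\dots+x_n=0\}.$$
We make two assumptions.

**(A)** There is a probability measure $P^*$ on $H$ with marginals $P_1,\dots,P_n$ such that $P^*\ge\eta Q$ for some $\eta>0$.

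**(B)** $-K_i\subset\operatorname{int}\sum_{l\ne i}K_l$ for $1\le i\le n$.

With $\eta=0$, condition (A) is joint mixability, and this implies (B) without the interior.

Let $X_{ij}$, $i\le n$, $j\le N$, be independent, $X_{ij}$ with distribution $P_i$, and put $\bar S:=N^{-1}\sum_{i,j}X_{ij}$. Define
$$v_N:=\min_{\sigma_1,\dots,\sigma_n}\frac1N\sum_{j=1}^N\Big|\sum_{i=1}^nX_{i\sigma_i(j)}-\bar S\Big|^2,\tag{1}$$
where the $\sigma_i$ are permutations. Let $m_N$ be the minimum of $\int|\sum x_i-\bar S|^2dP$ over all couplings $P$ of the $n$ empirical measures. Clearly $m_N\le v_N$.

**Theorem 1:** *Assume* (A) *and* (B)*. There is $c>0$, and for every $a>0$ there is $C_a<\infty$, such that for all large $N$*
$$\Pr\big\{cN^{-2(n-1)/d}\le m_N\le v_N\le C_aN^{-2(n-1)/d}\big\}\ge1-a.$$

Throughout we write $\delta_0:=N^{-(n-1)/d}$.

**Proof of the lower bound:** Fix $t\in R^d$ and condition on the samples $2,\dots,n$. A given $X_{1j}$ can be completed to a sum within $2b\delta_0$ of $t$ with probability at most $CN^{n-1}(b\delta_0)^d$, which is below $1/4$ for small $b$. By Hoeffding's inequality, at least half of the $X_{1j}$ have no such completion, except with probability $e^{-N/8}$. Let $t$ run through a $b\delta_0$-net of $\sum K_i$ of polynomial size. Then $m_N\ge b^2\delta_0^2/2$ with probability tending to one. ∎

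The upper bound is proved in sections three and four.

**Remark 1:** By the separation theorem, (A) holds if and only if, for some $\eta\in(0,1]$ and all continuous $f_i$,
$$\sum_i\int f_i\,dP_i\le(1-\eta)\max_HF+\eta\int F\,dQ,\qquad F(x):=\sum_if_i(x_i).\tag{2}$$
This is the criterion of [6], Theorem 5, with a margin.

If that criterion holds with nontrivial equality, Theorem 1 fails for $d<2(n-1)$. More precisely, suppose that $\sum\int f_i\,dP_i=\max_HF=0$ for Lipschitz functions $f_i$ which are not affine with a common gradient. On $\prod K_i$ we have $\operatorname{dist}(x,H)\le C|\sum x_i|$, and hence $F\le C|\sum x_i|$. Thus
$$\bar F:=N^{-1}\sum f_i(X_{ij})\le C(|\bar S|+\sqrt{m_N}).$$
Since $\sqrt N(\bar F,\bar S)$ has a nondegenerate normal limit, $m_N\ge c/N$ with probability bounded away from zero.

**Example 1:** Let $Q_i$ be the marginals of $Q$. Condition (A) says that the measures $(P_i-\eta Q_i)/(1-\eta)$ are jointly mixable for some small $\eta$.

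a) Let $P_1=\dots=P_n$ have a bounded density on $[a,b]$ whose infimum exceeds $3/(n(b-a))$. Then (B) is immediate. Condition (A) follows from [13], where densities with this lower bound are shown to be mixable. This covers the uniform distribution for $n\ge4$.

For three uniform distributions on $[-1,1]$ we average two classical couplings (cf. [7]). The first has a density proportional to $\max|x_i|$ on $H$. The second is $X_i=\langle e_i,\xi\rangle$, where $\xi$ is uniform on the sphere in $R^3$ and the $e_i$ are unit vectors with sum $0$. Its density is bounded below near the origin, so the average satisfies (A). By taking products, Theorem 1 applies to the uniform distribution on a cube for all $n\ge3$ and $d\ge1$.

b) Let $d=1$, and let the $p_i$ be bounded away from $0$ and $\infty$ on $K_i$, with $p_i'\le-c<0$. They may be different, as in the case of truncated exponential densities. Since $Q_i$ has a Lipschitz density, $P_i-\eta Q_i$ has a decreasing density for small $\eta$. By Wang and Wang [16], such marginals are jointly mixable if (B) holds without the interior. So here (B) implies (A).

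c) Let $d\ge2$, and let $P_1=\dots=P_n$ be rotation invariant on a ball, with density bounded away from $0$ and $\infty$. Then $P_i-\eta Q_i$ is rotation invariant, and it is mixed by the vertices of a randomly rotated regular $n$-gon of random radius. So (A) and (B) hold.

## 3. Preparation of the Sample

The $i$-th sample is called column $i$. A *row* consists of one point of each column, and its *error* is the norm of its sum. By (B) we can fix $\beta<1$ with
$$-K_i\subset\beta^3\sum_{l\ne i}K_l,\qquad 1\le i\le n.\tag{3}$$
Also by (B), the density $q_i$ of $Q_i$ is bounded away from $0$ and $\infty$ on $K_i$. By (A) the same holds for $p_i$.

Round all points to $\delta_0Z^d$. Let $\tau$ be a lattice point nearest to the mean row sum, and subtract $\tau$ from the first column. The sum of all points then has norm at most $CN\delta_0$. Except with probability $N^{-3}$ we have $|\tau|\le N^{-1/3}$, so that column $i$ lies in $\beta^{-1}K_i$. It suffices to divide these points into rows whose squared errors add up to $O(N\delta_0^2)$.

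Let $r_0$ be the largest power of two below $\varepsilon_0N$, where $\varepsilon_0$ is a small constant, and let $r_1$ be a large constant power of two. The steps of the proof are indexed by $r=r_0,r_0/2,\dots,r_1$. We put
$$\gamma:=\frac1{4n},\qquad\kappa:=\frac\gamma{8n},\qquad\varepsilon:=\frac rN,\qquad\delta_r:=\delta_0\,\varepsilon^{-n\gamma/d}.$$
Constants $c,C$ never depend on $N$, $r$ or $\varepsilon_0$. We choose $\varepsilon_0$ after them, and then take $N$ large.

Let $Z$ count the $j$-tuples of distinct points whose sum, with given signs and before the shift by $\tau$, lies in a fixed ball of radius $\delta\ge\delta_0$. Then
$$EZ^q\le\big(CN^j\delta^d+(jq)^j\big)^q.\tag{4}$$
Indeed, choose $q$ tuples one after another. A tuple containing a new point is counted with conditional probability at most $C\delta^d$, and at most $(jq)^j$ tuples contain no new point.

**Lemma 2:** *With probability $1-O(1/N)$ the following holds for all choices of signs and all balls of radius $\delta\in[\delta_0,N^{1/(4d)}\delta_0]$.*

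a) *At most $CN^n\delta^d$ $n$-tuples of distinct points have their signed sum in the ball.*

b) *For $1\le j\le n-2$, at most $C$ $j$-tuples of distinct points have their signed sum in the ball.*

**Proof:** The statement is uniform in the centre, so the shift by $\tau$ is irrelevant, and polynomially many balls suffice. For a) use (4) with $q=\lceil\log^2N\rceil$. If in b) there are more than $(jq)^j$ tuples, we can list $q$ of them, each containing a new point. This has probability at most $(CN^{-3/4})^q$, and we take a large constant $q$. ∎

We divide each column into a first and a second part of $\lfloor\theta N\rfloor$ points each, and the remaining *bulk*. The constant $\theta$ is fixed in Lemma 5. Among all families of disjoint rows of error zero in the first part, choose one uniformly and call it the *reserve* $W$. Let $\mathfrak F$ be generated by $\tau$, the positions of the rows of $W$, and the points outside $W$. Let $\iota$ be the uniform distribution on
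$$\{x\in(\delta_0Z^d)^n\mid\textstyle\sum x_i=0,\ x_i\in\beta K_i\}.$$

**Lemma 3:** *One can expose rows of $W$ successively and produce in each step $r$ a sequence of $\lceil\varepsilon^\kappa N\rceil$ random $n$-tuples, called offers, with the following properties. Given $\mathfrak F$ and the past, each offer has distribution $\iota$. It is declared genuine or false when it is made, and the genuine offers are distinct rows of $W$. The expected number of false offers in step $r$ is at most $C\varepsilon^2r$.*

**Proof:** For fixed $|\tau|\le N^{-1/3}$, the expected number of rows of error zero in the first part is at least $cN$. The expected number of intersecting pairs of such rows is at most $CN$. Thinning the rows and deleting intersecting pairs shows that the largest disjoint family has expected size at least $c'N$. This size changes by at most one if a point is changed. By the bounded differences inequality there are at least $2^{c'N/2}$ disjoint families, for all these $\tau$ simultaneously, except with exponentially small probability. By the proof of Lemma 2 a) there are at most $CN$ rows of error zero. Counting the small families, we get $|W|\ge c''N$ except with probability $O(N^{-3})$. If $|W|<c''N$ or $|\tau|>N^{-1/3}$, we make all offers false.

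Condition on $\mathfrak F$ and on all rows of $W$ but one. Replacing this row by any $x$ with sum zero does not change $\tau$. So its conditional law $g^*(x)$ is proportional to the product of the probabilities of the $x_i$, divided by the resulting number $Z(x)$ of disjoint families. Let $Z^-$ count the families avoiding the points of $x$, and let $D(x)$ count the rows of error zero which meet $x$. Then $Z^-\le Z(x)\le(1+D(x))^nZ^-$. Therefore
$$g^*(x)\ge c\,\iota(x)(1+D(x))^{-n}.$$

For a proper nonempty set $I$ of columns, let $Z_I(v)$ count the tuples of unshifted sample points from these columns with sum $v$. Under $\iota$, every proper partial sum of $x$ has point probabilities at most $C\delta_0^d$. Hence
$$\int D^q\,d\iota\le C_q\Big(1+\delta_0^d\sum_{I,v}Z_I(v)^q\Big).$$
By (4) the right side has bounded expectation. Put $a:=\varepsilon^{\kappa/3}$ and take $q\ge9n/\kappa$. Markov's inequality gives
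$$E\sum_x(a\iota(x)-g^*(x))_+\le C\varepsilon^3.$$
By Jensen's inequality the same holds for the law $g$ of the row given only $\mathfrak F$ and the past.

Assign $\lceil aN\rceil$ rows of $W$ to step $r$. There are enough rows if $\varepsilon_0$ is small. For each of them, draw an offer from $\iota$ with probability $a$. We can couple this with the row so that an offer different from the row occurs with probability $\sum(a\iota-g)_+$. Such an offer is false. Stop when enough offers have been made. The rows run out earlier with probability at most $N^{-3}$, and in that case we add false offers. ∎

**Lemma 4:** *Let $\rho_i$ be bounded functions on $K_i$ with equal integrals and $\sum_i\int x\rho_i(x)dx=0$. Then there is a function $g$ on $H$ with $\|g\|_\infty\le C\max\|\rho_i\|_\infty$ such that $gQ$ has the marginal densities $\rho_i$.*

**Proof:** On $\bigoplus L^2(Q_i)$ consider the selfadjoint operator
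$$(Af)_i:=E_Q\Big[\sum_lf_l(x_l)\,\Big|\,x_i\Big].$$
Since $n\ge3$, each pair $(x_i,x_l)$ has a bounded density. So $A-I$ has bounded kernels, and the range of $A$ is $(\ker A)^\perp$.

If $Af=0$, then $\sum f_l(x_l)=0$ a.e. on $H$. Differentiating in the sense of distributions gives $\nabla f_i(x_i)=\nabla f_l(x_l)$. Here $x_i$ and $x_l$ vary locally independently, and by (B) $x_i$ ranges over all of $\operatorname{int}K_i$. Hence $f_i=\langle b,\cdot\rangle+b_i$ with $\sum b_i=0$.

Thus $Af=(\rho_i/q_i)$ has a solution with $\|f\|_2\le C\max\|\rho_i\|_\infty$. The identity $f=(\rho_i/q_i)-(A-I)f$ gives the same bound for $\|f\|_\infty$. Take $g=\sum f_l(x_l)$. ∎

We shall use a theorem of Kahn [9]. For every $\zeta>0$ there is $\zeta'>0$ with the following property. Let the edges of an $n$-uniform hypergraph have nonnegative weights, adding up to at most $1$ at each vertex and to at most $\zeta'$ at each pair of vertices. Then there is a matching whose size is at least $1-\zeta$ times the total weight.

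**Lemma 5:** *There are $\theta>0$ and $C_1$, depending only on the $P_i$, such that for each small $\zeta>0$ the following holds with some constant $C_\zeta$. Fix $|\tau|\le N^{-1/3}$. Let $J$ be a fixed set with equally many points, at most $2\theta N$, in each column. Assume that its points lie in the sets $\beta^{-1}K_i$, satisfy Lemma 2* b)*, and have a sum of norm at most $\zeta N$. Then, with probability at least $1-e^{-N/C_\zeta}$, all but $C_1\zeta N$ points of $J$ and the bulk can be arranged in rows of error at most $C_\zeta\delta_0$.*

**Proof:** We may use the unrounded bulk, with $N'\ge N/2$ points in each column. For $z\in J$ in column $i$, choose by (3) points $y_l\in\beta^2K_l$, $l\ne i$, with sum $-z$. Perturb them by a small random vector with a fixed smooth density on $\{\sum_{l\ne i}y_l=0\}$. This gives a distribution $P_z$ of completions of $z$.

Let $N\rho_l$ be the sum of the $l$-th marginal densities of the $P_z$. The $\rho_l$ are uniformly Lipschitz, are bounded by $C\theta$, have equal integrals, and satisfy $|\sum\int x\rho_l|\le\zeta$. After a change of $\rho_1$ by at most $C\zeta$, Lemma 4 applies. For small $\theta$ and $\zeta$ it gives $|g|\le\eta/2$. Then $P_0:=N'P^*-NgQ$ is nonnegative. The $l$-th marginals of $P_0$ and the $P_z$ add up to $N'P_l$, up to $C\zeta N$ in total variation.

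By continuity of translations in $L^1$, this last property survives three changes. Convolve the part $P^*-\eta Q$ with a fixed narrow bounded density on $\{\sum x_i=0\}$. Convolve one coordinate of $P_0$ and of each $P_z$ with the uniform distribution on a ball of radius $\delta:=D^{1/d}\delta_0$, where $D$ is a large constant. Finally, replace $P_1$ by its translate by $-\tau$, and restrict all measures to the products of the supports.

Call a row admissible if it has at most one point in $J$ and error at most $\delta$. Its weight is the density of $P_0$, or of $P_z$, divided by $\prod N'p_l(x_l)$, the product taken over its bulk points. All weights are at most $C'/D$, where $C'$ depends on $\zeta$. Given an admissible row $e$, consider the other admissible rows which share two points with $e$. Those with a bulk point outside $e$ have expected number $O(D/N)$. There are at most $C$ others, by the assumption on $J$.

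It follows that the load of a point, that is the total weight of its rows, has conditional variance at most $CC'/D$ times its conditional mean, given the point. By the choice of the marginals, the deviations of these means from $1$ have expected sum at most $C\zeta N$. For large $D$ we therefore have $E\sum|\text{load}-1|\le C\zeta N$.

Delete each row $e$ which shares two points with an admissible row having a bulk point outside $e$. Then reduce the weights at overloaded points. The expected loss is at most $C\zeta N$, and every pair now has weight at most $CC'/D$. By Kahn's theorem, a largest family of disjoint admissible rows misses at most $C\zeta N$ points in expectation. The bounded differences inequality completes the proof. ∎

## 4. Halving the Remainder

The next lemma is one round of the argument of Park and Pham [11], which has its origin in [2] and [5].

**Lemma 6:** *Let $\mu$ be a distribution on $t$-element subsets $T$ of a finite set. Let $V$ contain each element independently with probability $p$. Suppose that $\mu(T\supset S)\le A(\zeta p)^{|S|}$ for all $S\neq\emptyset$, where $\zeta\le1$. Then for $s_0\ge1$, with probability at least $1-A2^t\zeta^{s_0}$, some $T$ in the support of $\mu$ satisfies $|T\setminus V|<s_0$.*

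**Proof:** Let $F(T,V)\subset T$ be a smallest set of the form $T'\setminus V$, where $T'\subset T\cup V$ lies in the support. For each set $U$ containing a member of the support, fix such a member $\chi(U)$. If $F=F(T,V)$ and $U=V\cup F$, then $F\subset\chi(U)$ by minimality, and $\Pr(V)\le p^{-|F|}\Pr(U)$. In case of failure, $|F(T,V)|\ge s_0$ for every $T$. So the probability of failure is at most
$$\sum_U\Pr(U)\sum_{F\subset\chi(U),\,|F|\ge s_0}p^{-|F|}\mu(T\supset F)\le A2^t\zeta^{s_0}.\qquad∎$$

We use constants $\ell,w,h,L,k_*,\sigma,w',r_1$, chosen in this order and before $\varepsilon_0$. Constants $C_\ell$ depend only on $n$, $d$ and $\ell$. For step $r$ put
$$k:=k_*r,\qquad r_*:=\begin{cases}\lfloor\sigma r\rfloor,&r>r_1,\\0,&r=r_1,\end{cases}\qquad b:=(r-r_*)(n-1)^{2h}.$$

The *source* consists of the points of the second part with norm at most $w'$. Except with probability $O(1/N)$, it has at least $cN$ points in each column. From it choose uniformly disjoint sets $Y_r$, where $Y_r$ has $n(n-2)\ell k-b$ points in each column. Given $\mathfrak F$, this choice is independent of the reserve and the offers. For small $\varepsilon_0$ it uses at most half of the source. Write $Y_{<r}:=\bigcup_{r'<r}Y_{r'}$.

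Let $\delta^*$ be a multiple of $\delta_0$, with a factor depending on $\varepsilon_0$ which is fixed at the end. Put $\bar\delta_r:=\delta_r+\delta^*$. An *$r$-state* is a family of disjoint rows with the following properties.

(i) It contains all rows of $W$ which have not been exposed before step $r$.

(ii) It covers all points except $Y_r$, $Y_{<r}$ and $r$ further points of each column. The latter form the *remainder*.

(iii) The sum of the uncovered points has norm at most $k_*r\bar\delta_r$.

(iv) The squared errors add up to at most $N\delta^{*2}+C\sum_{r'>r}r'\bar\delta_{r'}^2$.

An $r_1/2$-state is a family which covers all points and satisfies (iv). Let $f_r$ be the probability that there is no $r$-state.

**Proposition 7:** *For $r_1\le r\le r_0$ we have $f_{r/2}\le f_r+C\varepsilon^\kappa$.*

**Proof:** Write $\delta=\delta_r$ and $\bar\delta=\bar\delta_r$. Call a point known if it lies outside $W$ or has been exposed. At an expense of $O(1/N)$ in probability we assume that $|\tau|\le N^{-1/3}$, that the source is large, and that the points known at any time satisfy Lemma 2.

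**a) Moving the remainder close to $0$.** Let $z\in\lambda K_i$ be an uncovered point, where $\lambda\le1/\beta$. Apply (3) twice. This gives tuples $x^{(l)}$, $l\ne i$, with sum zero and entries in the sets $\lambda\beta^3K_j$, such that $z+\sum_lx^{(l)}_l=0$.

Take $n$ fresh groups of $N_0:=\lceil\varepsilon^\gamma N\rceil$ offers. A *completion* of $z$ consists of one offer $x^{(l)}$ from each group $l\ne i$, with entries in the sets $\lambda\beta^2K_j$, such that $|z+\sum x_l^{(l)}|\le\delta$. For $\lambda$ bounded below, the number of completions has a mean of order
$$D:=N_0^{n-1}\delta^d\ge\varepsilon^{-\gamma},$$
and its variance is at most $C(D+D^2/N_0)$. So it is at least $cD$, except with probability $C(1/D+1/N_0)$.

Let each of at most $Cr$ known points choose a completion uniformly, provided it has at least $cD$ of them. For two points $z,z'$, the expected number of pairs of different completions with a common offer is at most $CD^2/N_0$. Identical completions require $|z-z'|\le2\delta$, which leaves at most $C$ points $z'$ by Lemma 2 b). Thus $z$ has too few completions, or conflicts with another point, with probability at most $C(1/D+r/N_0)\le C\varepsilon^\gamma$. We also count the use of a false offer as a failure.

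If $z$ does not fail, we dissolve its $n-1$ reserve rows and form the row through $z$. This leaves $(n-1)^2$ uncovered points in the sets $\lambda\beta^2K_j$.

Divide the remainder of an $r$-state into $r$ tuples with one point from each column. Apply the operation $h$ times in succession with fresh groups, where $h$ is so large that all points of the sets $\beta^{2h-1}K_j$ have norm at most $w$. This uses fewer than half of the offers of step $r$. Since $r/(r_*+1)\le C$, Markov's inequality and Lemma 3 show that failures affect at most $r_*$ tuples, except with probability $C\varepsilon^\gamma$.

We leave exactly $r_*$ tuples untreated. The others are replaced by $b\ge r$ points in each column, which we call *marked*. They have norm at most $w$, and in each column they belong to a set of at most $nN_0$ known points which does not depend on $Y_r$. For large $k_*$ we have formed at most $k$ rows. So the sum $\Delta$ of the uncovered points satisfies $|\Delta|\le2k\bar\delta$.

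Now condition on $\mathfrak F$, on $Y_{<r}$ and on everything exposed so far, but **not** on $Y_r$. Call a value of $Y_r$ successful if an $r$-state and a replacement as above exist for it, and fix one of these for each successful value. By Markov's inequality, the conditional probability of success is at least $\varepsilon^\kappa$, except with probability
$$(f_r+C\varepsilon^\gamma)/(1-\varepsilon^\kappa)\le f_r+C\varepsilon^\kappa.\tag{5}$$
We assume this from now on. The definition of an $r/2$-state does not involve $Y_r$, so we are free to use any successful value.

**b) A random scheme of rearrangement.** We define a bipartite graph $\Gamma$ with edges of colours $1,\dots,n$. Its *old* vertices stand for reserve rows to be dissolved, and its *new* vertices for rows to be formed.

The old vertices are $(0,u)$ and $(i,t,u)$, where $1\le i\le n$, $1\le t\le\ell$ and $1\le u\le k$. Put $(i,0,u):=(0,u)$ and $i^+:=i+1\pmod n$. Let $\pi_{it}$, $1\le t\le\ell+1$, be independent uniform permutations of $\{1,\dots,k\}$. The new vertices are of three kinds.

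- For each $(i,t,u)$ with $t\ge1$ there is a *link*, joined to $(i,t-1,u)$ by colour $i$ and to $(i,t,\pi_{it}(u))$ by colour $i^+$.
- For each $(i,t,u)$ with $t\ge1$ and each $j\notin\{i,i^+\}$ there is a *pendant*, joined to $(i,t,u)$ by colour $j$.
- For each $u$ there is a *junction*, joined for every $i$ to $(i,\ell,\pi_{i,\ell+1}(u))$ by colour $i$.

Every old vertex has one edge of each colour. A new vertex has a *slot* for each colour it lacks. There are $n(n-2)\ell k$ slots of each colour.

Without the pendants, $\Gamma$ consists of $nk$ paths, called *wires*, from the vertices $(0,u)$ to the junctions. Replacing each wire by an edge gives the *core*, a union of $n$ independent uniform perfect matchings. By Amit and Linial [3] there is $\alpha=\alpha(n)>0$ such that, for large $k$ and with probability at least $1/2$,
$$\text{at least }\alpha|U|\text{ core edges leave every set }U\text{ of at most }k\text{ core vertices.}\tag{6}$$
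In this case $\Gamma$ is connected, and at least $|U|/C_\ell$ edges leave every set $U$ of at most half of its vertices. This follows from (6), because a wire which, with its pendants, contains no leaving edge lies entirely inside or entirely outside $U$.

Mark $b$ slots of each colour in links with $t=2$, at mutual distance at least $L$. For large $k_*$ this can be done greedily. Put the points of $Y_r$ into the unmarked slots and the marked points into the marked slots, uniformly at random, with column $i$ in colour $i$. Round these points to $\delta Z^d$. Let $\Sigma$ be the sum of the rounded points, and let $\Sigma+\rho$ be the sum of the points themselves.

Each new vertex receives a *demand* in $\delta Z^d$, which is $0$ for links and pendants. If $r>r_1$, the first $r/8$ junctions are called special. Let $D_1$ be a lattice point nearest to $\Delta-\rho$, and put $D_2:=\Sigma-D_1$. By a fixed rule, divide $D_1$ among the other junctions and $D_2$ among the special ones, as evenly as possible. The demands of the other junctions have norm at most $C_\ell\bar\delta$.

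If $r=r_1$, then $\Delta=\Sigma+\rho$ and $D_2=0$. Otherwise, up to $C\delta$, the vector $-D_2$ is the sum of $Y_{<r}$ and of the untreated tuples. So for small $\sigma$ and $w'$ all demands have norm at most $w$.

A *solution* assigns values in $\delta Z^d$ to the edges. At each old vertex they must add up to $0$. At each new vertex they must add up, together with its rounded points, to the demand. A solution is determined by its values $u_e$ on the first edges of the wires $e$. The value on the last edge of $e$ is $u_e$ plus the sum of the rounded points along $e$, including those of its pendants.

Let $m:=\lceil w/\delta\rceil$ and $G:=\delta Z^d/m\delta Z^d$. Its order $M:=m^d$ lies between two constant multiples of $N^{n-1}\varepsilon^{n\gamma}$. Assume (6), and choose uniformly a solution with values in $G$. Such solutions exist, since $\Gamma$ is connected and the demands add up to $\Sigma$.

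We lift this solution as follows. Represent the $u_e$ in $[0,m\delta)^d$. The equation at each core vertex then fails by $m\delta$ times an integer vector of norm at most $C_\ell$. These vectors have the same total on the two sides of the core. By (6) and the max-flow min-cut theorem, applied to each coordinate, they can be removed by an integer flow bounded by $C_\ell$. We obtain a solution with values of norm at most $C_\ell w$. Choose $w$ so that they lie in $\bigcap\beta^2K_i$.

Let $T$ be the set of pairs consisting of an old vertex and the $n$-tuple of values at this vertex.

**c) Two regularity conditions.** From here on, congruences are in $G$ and refer to rounded points. For an edge of colour $j$ with value $x$, let $R(x)$ count the $(n-1)$-tuples of known points from the other columns with sum congruent to $-x$. Then
$$\sum_{x\in G}R(x)^2\le CN^{2n-2}/M.$$
To see this, count the pairs of tuples with congruent sums which differ in exactly $j'$ columns. If $2j'\ge n$, Lemma 2 a) bounds their number by $CN^{n-1+j'}/M$. If $0<2j'<n$, fix one of the $2j'$ points and use Lemma 2 b). This gives $CN^{n-1}$, which also covers $j'=0$.

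The slots of the pendants are unmarked. So by Markov's inequality, except with probability $\varepsilon^\kappa/4$,
$$\sum_{\text{pendant edges}}R(x)\le Ck\,\varepsilon^{-\kappa}N^{n-1}/M.\tag{7}$$
Success, (6) and (7) therefore hold together with probability at least $\varepsilon^\kappa/4$.

The pair $(D_1,D_2)$ takes at most $CA$ values, where $A:=N^{2(n+d)}$ for $r>r_1$ and $A:=1$ for $r=r_1$. In the latter case we use that $\delta^*\le\delta$ for large $N$. We fix the most probable value of the pair. This gives an event of probability at least $c\varepsilon^\kappa/A$ on which the demands are fixed. The event does not involve the choice of the solution.

Call two vertices $(i,t-1,u)$, $(i,t,u')$ *compatible* if their values of colours $i$ and $i^+$, respectively, can be completed by known points of the other columns to a sum congruent to $0$. Call $n$ vertices $(i,\ell,u_i)$, $1\le i\le n$, *compatible* if the sum of their values of the respective colours $i$ is congruent to the demand of some junction. These demands take at most $2^{d+1}$ values.

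In both cases the relevant sum is a constant plus a signed sum of the $u_e$ over two or $n$ wires. It is uniform on $G$ if one of these wires lies on a core cycle avoiding the others. Otherwise either the two wires coincide, or the wires contain a cut of the core. Each of the $n$ perfect matchings meets a cut with the same parity, so such a cut consists of all the wires considered. Its smaller side is then connected, and by (6) it has bounded size. Hence there are only $Ck$ exceptional pairs and $n$-tuples.

The expected number of compatible pairs and $n$-tuples is thus at most
$$C\big(k+k^2N^{n-2}/M+k^n/M\big)\le Ck.$$
So with conditional probability at least $1/2$,
$$\text{there are at most }Ck\text{ compatible pairs and }n\text{-tuples.}\tag{8}$$
Let $\mu$ be the law of $T$, given success, (6), (7), (8) and the fixed demands.

**d) The main estimate.** We claim that for $|S|=s\ge1$
$$\mu(T\supset S)\le AC^r\Big(\varepsilon^{-1+\gamma/2-n\kappa}M^{-(n-1)}\Big)^s.\tag{9}$$
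We may assume that $S$ is contained in a member of the support. Then the values in $S$ satisfy (7) and (8).

Fix $\Gamma$ with (6) and delete the vertices of $S$. Suppose that $\nu$ components remain. Call a component *balanced* if its rounded points and the values of $S$ on its boundary add up, in $G$, to its total demand. A solvable system on a connected graph with $e$ edges and $v$ vertices has $M^{e-v+1}$ solutions in $G$. So, given the filling of the slots, the probability of $T\supset S$ is at most
$$M^{-(n-1)s+\nu-1}\cdot1\{\text{all components are balanced}\}.$$
Call a component small if it has at most half of the vertices of $\Gamma$. At least $\nu-1$ components are small, and their total size is at most $C_\ell s$.

Any prescribed filling of some of the slots has probability at most the product of $C/N$ for each unmarked slot and $C/r$ for each marked slot. This holds although the marked points depend on $Y_r$, since they are placed uniformly afterwards. Here, and for the permutations below, we use $j!/(j-t)!\ge(j/e)^t$.

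Put $\Lambda:=\varepsilon^{-(1-\gamma)}$. For each small component we multiply $M$ by the sum of these products over its balanced fillings. Let $j$ be its number of marked slots. Up to a factor $C$ for each of its vertices, we get the following bounds.

- A single pendant with boundary value $x$ gives $MR(x)/N^{n-1}$.
- A single link has $j\le1$. It gives $0$ unless its neighbours are compatible. In that case Lemma 2 b) gives $MN^{-(n-2)}\varepsilon^{-j}\le Ck\Lambda^{1+j}$.
- A single junction gives $0$ unless its neighbours are compatible. In that case it gives $M\le C(k\Lambda)^{n-1}$.
- Any other component contains an old vertex and all its neighbours. For $\ell,L\ge3$ it therefore has at least $n$ unmarked slots. Fill these last and apply Lemma 2 a). This gives $(nN_0/r)^j\le(C\Lambda)^j$.

There are at most $(n-2)s$ single pendants. By (7) and the inequality of the means, the product of their factors is at most $C^r\varepsilon^{-(n-2)\kappa s}$.

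Let $t$ be the number of single links plus $n-1$ times the number of single junctions. Let $J$ be the number of marked slots in small components. The remaining factors have product at most $k^t\Lambda^{t+J}$. We show that
$$t+J\le(1+\gamma/2)s.\tag{10}$$

Let $\Gamma_1$ be the subgraph spanned by $S$ and the single links and junctions, and let $\nu_1$ be its number of components. Its cycle rank is $t-s+\nu_1$. Every cycle traverses a whole wire, and $\Gamma_1$ contains at most $s/\ell$ whole wires. Hence
$$t\le s-\nu_1+s/\ell.$$
The subgraph spanned by $S$ and all small components has at most $C_\ell s$ vertices. It has at most $\nu_1$ components, since each of them meets $S$. A connected set of $v$ vertices contains at most $1+3v/L$ marked slots, because these are at mutual distance at least $L$. Hence
$$J\le\nu_1+3C_\ell s/L.$$
Choosing first $\ell$ and then $L$ large gives (10).

It remains to average over $\Gamma$. By (8) there are at most $2^{Ck}$ choices for the compatible pairs and $n$-tuples which surround the single links and junctions. A choice with parameter $t$ is realized by the random permutations with probability at most $C^rk^{-t}$. This cancels the factor $k^t$. The conditioning in the definition of $\mu$ costs a factor $CA\varepsilon^{-\kappa}$. Since $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$, we obtain (9).

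**e) Realization of the scheme.** The unused offers of step $r$ are independent of $\mu$. Take a Poisson number of them with mean $\varepsilon^\kappa N/4$. They suffice except with probability $O(1/N)$. Assign each to a uniformly chosen old vertex. Round its first $n-1$ entries to $\delta Z^d$, and adjust the last entry so that the sum stays $0$.

Among the possible elements of $T$, the resulting set contains a set $V$ as in Lemma 6 with
$$p=c\,\varepsilon^{\kappa-1}M^{-(n-1)}.$$
Put $s_0:=\lceil r/(8n)\rceil$ for $r>r_1$, and $s_0:=1$ for $r=r_1$. Since $(n+1)\kappa\le\gamma/4$, Lemma 6 and (9) yield a $T$ in the support with $|T\setminus V|<s_0$, except with probability $AC^r\varepsilon^{\gamma s_0/4}$.

For $r=r_1$ this probability is at most $C\varepsilon^\kappa$. For $r>r_1$ we have $A\le(2^r/\varepsilon)^{2(n+d)}$, so it is at most $\varepsilon$ if $r_1$ is large and $\varepsilon_0$ is small. Moreover, by Lemma 3, at most $r_*$ offers of this step are false, except with probability $C\varepsilon^2$.

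Fix a successful value of $Y_r$, a graph, a filling and a solution which produce this $T$. Call an old vertex *missing* if it is not represented by a genuine offer. At every other old vertex, dissolve the reserve row and send its points along the edges. Each new vertex then collects a row.

We discard the special junctions and the neighbours of missing vertices. If $r=r_1$, nothing is discarded and all points are covered. If $r>r_1$ and $\sigma\le1/(8n)$, at most $3r/8$ vertices are discarded. The new remainder has, in each column, $r_*$ points plus the number of discarded vertices minus the number of missing ones. We discard further new vertices until this is exactly $r/2$. In all, at most $r$ vertices are discarded.

Let a missing vertex formally contribute its values in $T$. Then the sum at each new vertex differs from its demand by at most $C_\ell\delta$. These differences add up to $\rho$, because reserve rows and their rounded versions both have sum zero. So we have formed at most $Cr$ rows of error at most $C_\ell\bar\delta$, which gives (iv).

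The sum of the points now uncovered equals $\Delta-D_1-\rho$, plus the differences at the discarded vertices, plus the demands of the discarded junctions which are not special. Its norm is at most $C_\ell r\bar\delta$. For $k_*\ge2C_\ell$ this gives (iii). Thus an $r/2$-state exists. Adding the exceptional probabilities to (5) proves the proposition. ∎

**Proof of the upper bound in Theorem 1:** For each fixed lattice point $\tau$ with $|\tau|\le N^{-1/3}$, the construction of $W$ and the $Y_r$ uses only the first two parts of the sample. Let $J$ consist of the other points of these parts. With probability tending to one, for all these $\tau$, the sum of $J$ has norm at most $o(N)+C_\ell k_*w'r_0$.

Put $\zeta:=\varepsilon_0/(2C_1)$. For small $w'$, independent of $\varepsilon_0$, Lemma 5 applies with this $\zeta$. Its exceptional probability is exponentially small, and there are only polynomially many $\tau$. So its conclusion holds for the actual $\tau$ with probability tending to one.

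Dissolve some of the rows so obtained until the remainder has exactly $r_0$ points in each column, and add the rows of $W$. The sum of the uncovered points has norm at most $(C+C_\zeta)N\delta_0$. For a suitable factor in $\delta^*$ this is an $r_0$-state. Hence $f_{r_0}\to0$.

By Proposition 7,
$$f_{r_1/2}\le o(1)+C\varepsilon_0^\kappa,$$
which is less than $a$ for small $\varepsilon_0$ and large $N$. In an $r_1/2$-state the squared errors add up to at most
$$CN\delta^{*2}+CN\delta_0^2\sum_r(r/N)^{1-1/(2d)}\le C_aN\delta_0^2.$$
The initial rounding changes each row sum by at most $C\delta_0$. The variance of the row sums is at most their mean squared distance from $\tau$. After enlarging $C_a$ we get $v_N\le C_a\delta_0^2$. ∎

**Remark 2:** The proof shows that the permutations exist, but it gives no efficient method of finding them. It also leaves open whether $N^{2(n-1)/d}v_N$ converges.
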